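# Multiplicative Weights with Uncoordinated Learning Rates in Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

Bailey and Piliouras showed that Multiplicative Weights Update (MWU) is repelled by the fully mixed equilibria of zero-sum games, even with different or shrinking step sizes, provided these stay proportional. We study the *cumulative* form of the algorithm, in which player $i$ multiplies her total past payoffs by a learning rate $c_it^{-a_i}$ and chooses her own exponent $a_i\in(0,1)$. There is no optimism, averaging or perturbation of payoffs. We determine which exponents make the day-to-day strategies converge for all constants $c_i$ and all fully mixed initial conditions.

- **Networks:** Play converges to equilibrium in every zero-sum polymatrix game with a unique equilibrium on a given graph if and only if $a_i+a_j>1$ on every edge.
- **Two players:** Player $i$ converges to a minimax strategy in every zero-sum matrix game if and only if $a_i>1/2$ or $a_1+a_2>1$.
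- **Bandit feedback:** Plain EXP3 converges to equilibrium almost surely throughout either class of games if and only if every exponent exceeds $1/2$.
- **Arbitrary opponents:** In every zero-sum matrix game, a player who runs cumulative MWU or EXP3 with exponent $a>1/2$ converges to a minimax strategy against any opponent with regret $o(t^a)$. For EXP3 this holds almost surely.

| | $a_1+a_2>1$ | $a_1+a_2<1$ |
|---|---|---|
| $a_1>1/2$ | converges in every game | converges in every game |
| $a_1\le 1/2$ | converges in every game | fails in Matching Pennies |

Table 1. Convergence of player 1 to a minimax strategy under cumulative MWU with exact feedback.

## 1 INTRODUCTION

Bailey and Piliouras [2] separated two statements that had often been conflated. The time average of MWU approaches equilibrium in a zero-sum game, but the strategies actually played move away from it. They tested this finding against different step sizes, other regularizers and networks of players, and concluded that equilibrium play calls for dynamics designed to seek it.

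Their analysis stops where the players' step sizes cease to be proportional [2, Theorem 3.6]. They show that carefully chosen unequal steps can move play toward equilibrium in $2\times2$ games [2, Proposition 3.7]. Agents who tune their algorithms separately have no reason to keep proportional rates. They may not use the same algorithm, and they may see nothing but their own realized payoffs. Which of them learn to play an equilibrium?

The answer depends on how a decreasing rate is applied. The *incremental* form studied in [2] weights each payoff by the rate in force when it arrived. The *cumulative* form, also called anytime Hedge or entropic dual averaging [23], applies the current rate to the whole sum. The two coincide for a constant rate. The cumulative form is the usual way to run exponential weights or EXP3 without knowing the horizon [3], and it is the one we study. With exponent $a$ its regret is $O(T^{\max\{a,1-a\}})$, so all of our learners are no-regret learners.

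### 1.1 Results

We first prove that convergence is decided edge by edge (Theorem 3.1 and Corollary 3.8). If $a_i+a_j>1$ for all neighbors, play converges in every two-player zero-sum game and in every zero-sum polymatrix game with a unique equilibrium. One violating edge is enough for a counterexample. Thus, in these games, a hub with exponent $0.9$ brings any number of leaves with exponent $0.2$ to equilibrium, although two such leaves would fail against each other.

Next we consider bandit feedback, where the criterion becomes $a_i>1/2$ for every player (Theorem 4.1 and Proposition 4.2). With all exponents equal to $3/4$ and a unique equilibrium, the root mean square distance to equilibrium is $O(t^{-1/4})$. The constants in all our rates depend on the game.

Finally we drop every assumption on the opponent's algorithm. In a two-player game, a learner with $a>1/2$ converges whenever the opponent's regret is $o(t^a)$ (Theorem 4.3). This covers every opponent with regret $\sqrt t$ up to logarithmic factors, whether or not that opponent converges. It also completes the player-by-player classification in Table 1 (Theorem 4.5).

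The main difficulty is that the natural potential gives player $i$ a weight of order $t^{a_i}$. An error that is negligible for one player can exceed the entire contribution of another. We therefore measure divergence from a moving profile, which we call a guide, chosen to cancel these errors. For two players the guide comes from Lagrange multipliers. On a network it comes from an expansion whose length grows as the largest exponent approaches $1$.

### 1.2 Related Work

**Non-convergence.** In games with an interior equilibrium, continuous-time regularized learning is recurrent [21]. Its incremental discretization diverges [2, 20] and expands volume [8]. With sampled actions, a broad class of algorithms with optimal regret cannot converge almost surely in competitive $2\times2$ games [22]. This agrees with our strict inequality $a_i>1/2$ for bandit feedback.

**Modified dynamics.** Convergence can be restored by optimism [10, 24], by playing averages [5], or, for gradient descent-ascent, by negative steps [27]. Optimistic methods tolerate player-specific adaptive rates [18]. Hadiji and Sachs [17] give a condition on the product of two constant step sizes for optimistic exponential weights. Our edge condition also concerns a product, since it says that $\sum_t\eta_{it}\eta_{jt}<\infty$.

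**Vanishing regularization.** Dual averaging and mirror descent are known to differ when rates vary [12]. One cumulative step is an entropy-regularized step of the kind studied in [6, 28], with a temperature that tends to zero. Its unconstrained Euclidean analogue is an anchored gradient step. Ryu, Yuan and Yin [26] proved convergence of explicitly anchored gradient play with a common step size of order $t^{-p}$, $1/2<p<1$; see also [7]. This is the closest earlier mechanism. It suggests convergence for a common exponent above $1/2$, and the selection of a maximum-entropy limit. Our subject is what happens when exponents, information and algorithms differ.

**Bandit feedback and one-sided guarantees.** The last-iterate algorithms of [4, 5, 13, 14] are designed for that purpose. Their guarantees are uniform over games, which ours are not, and [13] identifies $t^{-1/4}$ as the optimal worst-case order. Earlier one-sided guarantees include those against a best-responding opponent [19] and against a faster gradient learner [9]. Both concern a typical iterate rather than the whole sequence.

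## 2 DEFINITIONS

### 2.1 Two-Player and Polymatrix Zero-Sum Games

The players are the vertices of a finite graph $\mathcal G=(\mathcal N,\mathcal E)$ without isolated vertices. Player $i$ has $n_i\ge1$ actions and a simplex $\mathcal X_i$ of mixed strategies, and $\mathcal X=\prod_i\mathcal X_i$. Each edge carries payoff matrices with $A_{ji}=-A_{ij}^\top$. These form a skew-symmetric block matrix $M$, with zero blocks off the edges. The payoff vector and payoff of player $i$ are

$$v_i(x)=(Mx)_i=\sum_jA_{ij}x_j,\qquad u_i(x)=\langle v_i(x),x_i\rangle .$$

Since $\langle Mx,x\rangle=0$, a profile $x$ is a Nash equilibrium if and only if

$$\langle Mx,z\rangle\le0\quad\text{for all }z\in\mathcal X. \tag{NE}$$

Almost every game on $\mathcal G$ has a unique equilibrium. Indeed, a bonus for a player's own action can be placed on an incident edge without changing her neighbor's incentives. The equilibrium set is a monotone correspondence of these bonuses, and hence is single-valued almost everywhere [29].

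An action is *essential* if some equilibrium uses it. Let $K_i$ be the set of essential actions of player $i$. With two players, the equilibria form the product $\mathcal X_1^*\times\mathcal X_2^*$ of the sets of minimax strategies. We use the following classical fact [16].

**Strict complementarity.** *In a finite two-player zero-sum game, each essential action earns exactly its player's value against every minimax strategy of the opponent. The opponent has a minimax strategy against which all non-essential actions earn strictly less.*

### 2.2 Entropy and K-L Divergence

Write $h(x)=\sum_kx_k\ln x_k$ and $D(q\|x)=\sum_kq_k\ln(q_k/x_k)$. Pinsker's inequality states that $\|q-x\|_1^2\le2D(q\|x)$.

In a two-player game, $x_i^*$ denotes the minimizer of $h$ on $\mathcal X_i^*$, the *maximum-entropy* minimax strategy. Its support is $K_i$, because $z\ln z$ has infinite slope at zero. In a game with a unique equilibrium, $x^*$ denotes that equilibrium.

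### 2.3 Cumulative MWU and EXP3

Player $i$ chooses $c_i>0$, $a_i\in(0,1)$ and an initial score $S_i^1\in\mathbb R^{n_i}$. Put

$$\eta_{it}=c_it^{-a_i},\qquad\beta_{it}=1/\eta_{it},\qquad\tau_{it}=\beta_{i,t+1}-\beta_{it}.$$

The sequence $\tau_{it}$ is decreasing and has order $t^{a_i-1}$. The player uses

$$x_{ik}^t=\frac{\exp(\eta_{it}S_{ik}^t)}{\sum_l\exp(\eta_{it}S_{il}^t)},\qquad S_i^{t+1}=S_i^t+\hat v_i^t .$$

With exact feedback,

$$\hat v_i^t=v_i(x^t). \tag{MWU}$$

With bandit feedback, the players draw actions $s_i^t\sim x_i^t$ independently given the past. For a fixed upper bound $b_i$ on her payoffs, player $i$ sets

$$\hat v_{ik}^t=-\frac{b_i-u_i(s^t)}{x_{ik}^t}\,\mathbf 1\{s_i^t=k\}. \tag{EXP3}$$

This is the loss-based version [3] of EXP3 [1], without added exploration. Let $\mathbb E_t$ denote expectation given everything before the draws of round $t$. Then $\mathbb E_t\hat v_i^t=v_i(x^t)-b_i\mathbf 1$.

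We write $a_{\min}$ and $a_{\max}$ for the extreme exponents, and $\kappa=1-a_{\max}>0$. Constants $C$ and $O(\cdot)$ may depend on the game and on the players' parameters and initial scores.

## 3 CONVERGENCE TO EQUILIBRIUM IN CUMULATIVE MWU

**Theorem 3.1.** *Suppose that all players use (MWU) and that $a_i+a_j>1$ on every edge.*

*(a) In every two-player zero-sum game $x^t\to x^*$, and for $\{i,j\}=\{1,2\}$,*
$$\|x_i^t-x_i^*\|_1^2=O(t^{a_j-1}\ln t).$$

*(b) In every zero-sum polymatrix game with a unique equilibrium $x^t\to x^*$, and*
$$\|x_i^t-x_i^*\|_1^2=O(t^{-a_i}+t^{-2\kappa}).$$

We begin with the standard dual averaging calculation. Define

$$\Lambda_{it}(g)=\beta_{it}\ln\sum_kx_{ik}^t\exp\big(\eta_{it}(g_k-\langle g,x_i^t\rangle)\big)\ge0 .$$

Up to scaling, this is the quantity that drives divergence in [2, Theorem 3.1].

**Lemma 3.2.** *Fix a player and omit her index. For all strategies $q$ and vectors $g$,*

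$$\beta_{t+1}D(q\|x^{t+1})-\beta_tD(q\|x^t)=\langle\hat v^t,x^{t+1}-q\rangle-\beta_tD(x^{t+1}\|x^t)+\tau_t\big(h(q)-h(x^{t+1})\big), \tag{1}$$

$$\langle g,x^{t+1}-x^t\rangle-\beta_tD(x^{t+1}\|x^t)\le\Lambda_t(g)\le\tfrac12\eta_t\|g\|_\infty^2 . \tag{2}$$

*If $g_k\le m$ for all $k$, then also*

$$\Lambda_t(g)\le\min\Big\{m-\langle g,x^t\rangle,\ \tfrac12\eta_t\sum_kx_k^t(m-g_k)^2\Big\}. \tag{3}$$

*Proof.* There is a number $\phi_t$ such that $\beta_tD(z\|x^t)=\phi_t-\langle S^t,z\rangle+\beta_th(z)$ for all strategies $z$. Take the difference between times $t+1$ and $t$, once at $z=q$ and once at $z=x^{t+1}$, and subtract. This gives (1).

The two inequalities in (2) are the Gibbs variational formula and Hoeffding's lemma. For (3), shift $g$ by $m$ and use, for $z\ge0$, either $e^{-z}\le1$ or $e^{-z}\le1-z+z^2/2$. □

For a sequence of profiles $q^t\in\mathcal X$ and a fully mixed $x$, put

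$$\Psi_t(x)=\langle Mq^t,x-q^t\rangle+\sum_i\tau_{it}\big(h(q_i^t)-h(x_i)\big)+\sum_i\beta_{i,t+1}\big(D(q_i^{t+1}\|x_i)-D(q_i^t\|x_i)\big).$$

**Definition 3.3.** A deterministic sequence $q^t$, defined for large $t$, is a *guide with error* $e_t\ge0$ if there is a summable sequence $\delta_t\ge0$ such that, for all large $t$ and all fully mixed $x$,

$$\Psi_t(x)\le\delta_t\sum_i\beta_{i,t+1}D(q_i^{t+1}\|x_i)+e_t .$$

Its *potential* is $F_t=\sum_i\beta_{it}D(q_i^t\|x_i^t)$. By Pinsker's inequality,

$$\|x_i^t-q_i^t\|_1^2\le2\eta_{it}F_t . \tag{4}$$

**Lemma 3.4.** *Let $q^t$ be a guide and let $g^t=\hat v^t-Mq^t$. Under either kind of feedback, for large $t$,*

$$(1-\delta_t)F_{t+1}\le F_t+\langle g^t,x^t-q^t\rangle+\sum_i\Lambda_{it}(g_i^t)+e_t . \tag{5}$$

*Under (MWU) with $a_i+a_j>1$ on every edge, $F_T=O\big(1+\sum_{t<T}e_t\big)$.*

*Proof.* Sum (1) over the players with $q=q^t$, and split

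$$\langle\hat v^t,x^{t+1}-q^t\rangle=\langle Mq^t,x^{t+1}-q^t\rangle+\langle g^t,x^t-q^t\rangle+\langle g^t,x^{t+1}-x^t\rangle .$$

By (2),
$$F_{t+1}\le F_t+\langle g^t,x^t-q^t\rangle+\sum_i\Lambda_{it}(g_i^t)+\Psi_t(x^{t+1}),$$
which gives (5).

Under (MWU) we have $g^t=M(x^t-q^t)$, so the inner product in (5) vanishes by skew-symmetry. The vector $g_i^t$ depends only on the neighbors of $i$. Hence (2) and (4) give

$$\sum_i\Lambda_{it}(g_i^t)\le CF_t\sum_{\{i,j\}\in\mathcal E}\eta_{it}\eta_{jt}.$$

The coefficient of $F_t$ is summable in $t$, as is $\delta_t$. Iterating (5) proves the bound. □

It remains to construct guides. Both constructions use the following estimate. Let $q,q'$ be strategies with the same support, and on that support set

$$\theta_k=1-q_k/q_k',\qquad d_k=q_k'\ln(q_k'/x_k)-q_k'+x_k .$$

Then $d_k\ge0$ and $\sum_kd_k\le D(q'\|x)$. Dropping the term $-D(q\|q')$ gives

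$$D(q'\|x)-D(q\|x)\le\sum_k(q_k'-q_k)\ln\frac{q_k'}{x_k}=\sum_k\theta_k(d_k+q_k'-x_k), \tag{6}$$

where the equality holds term by term.

### 3.1 Two-Player Games

Here we assume neither uniqueness nor an interior equilibrium. Each player's guide is displaced on the scale of her *opponent's* $\tau$, so the error involves only the product $\tau_{1t}\tau_{2t}$.

**Lemma 3.5.** *Every two-player zero-sum game has a guide with $e_t=O(t^{a_1+a_2-2}\ln t)$ and $\|q_j^t-x_j^*\|_1=O(t^{a_i-1}\ln t)$ for $\{i,j\}=\{1,2\}$.*

*Proof.* Adding a constant to $A_{12}$ does not change $\Psi_t$, so assume that the value is zero.

Among positive probability vectors on $K_i$, the strategy $x_i^*$ minimizes $h$ subject to the linear constraints $A_{ij}^\top x_i\ge0$. The KKT conditions give a vector $\mu_j\ge0$ with $\langle x_i^*,A_{ij}\mu_j\rangle=0$ such that $\ln x_{ik}^*-(A_{ij}\mu_j)_k$ is constant on $K_i$. Averaging against $x_i^*$ identifies the constant:

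$$(A_{ij}\mu_j)_k=\ln x_{ik}^*-h(x_i^*)\qquad(k\in K_i).$$

Let $\hat x_j$ be a minimax strategy supplied by strict complementarity. For a large constant $L$, define

$$q_j^t=x_j^*+\tau_{it}\big(\mu_j-\|\mu_j\|_1x_j^*\big)+L\tau_{it}\ln t\,\big(\hat x_j-x_j^*\big).$$

For large $t$ the coefficient of $x_j^*$ is positive. Thus $q_j^t$ is a strategy, and it lies at the stated distance from $x_j^*$. Moreover,

$$\frac{v_{ik}(q^t)}{\tau_{it}}+h(x_i^*)\ \begin{cases}=\ln x_{ik}^*,&k\in K_i,\\ \le-\ln t,&k\notin K_i.\end{cases}$$

The Gibbs formula therefore gives, for every $x_i$,

$$\langle v_i(q^t),x_i\rangle+\tau_{it}\big(h(x_i^*)-h(x_i)\big)\le\tau_{it}\ln(1+n_i/t).$$

We also have $h(q_i^t)-h(x_i^*)\le C\tau_{jt}\ln t$. Indeed, the terms of $h$ indexed by $K_i$ are Lipschitz near $x_i^*$, and the others are nonpositive. Since $\langle Mq^t,q^t\rangle=0$, the first two terms of $\Psi_t$ total at most $Ct^{a_1+a_2-2}\ln t$.

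For the last term, apply (6) to $q_j^t$ and $q_j^{t+1}$. On $K_j$ the coordinates stay away from zero, so $|\theta_k|=O(t^{a_i-2}\ln t)$. Off $K_j$ we have $q_{jk}^t=\tau_{it}\mu_{jk}$, which is nonincreasing in $t$. If it is positive, its contribution to (6) is at most

$$(q_{jk}^t-q_{jk}^{t+1})\ln(1/q_{jk}^{t+1})=O(t^{a_i-2}\ln t).$$

So player $j$ contributes at most $Ct^{a_i-2}\ln t\cdot\beta_{j,t+1}\big(D(q_j^{t+1}\|x_j)+1\big)$. This proves the lemma with $\delta_t=O(t^{-1-\kappa}\ln t)$. □

### 3.2 Polymatrix Games

On a network, a correction for one player can disturb players on every other time scale. We remove these disturbances successively, adapting the functional iteration used to compute slow manifolds [15].

**Lemma 3.6.** *Every zero-sum polymatrix game with a unique equilibrium has a guide with $e_t=O(t^{-1-\kappa})$ and $\|q^t-x^*\|_1=O(t^{-\kappa})$.*

*Proof.* **Step 1: the equilibrium is regular.** In the spirit of [11], consider the two-player game in which the sides choose vertices $z,z'$ of $\mathcal X$ and the first receives $\langle z,Mz'\rangle$. Its value is zero. By (NE), a mixture of vertices is minimax exactly when its mean is $x^*$.

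Let $k\notin K_i$. Take a vertex $z$ in which player $i$ uses $k$ and everyone else uses an essential action. No minimax mixture uses $z$, so strict complementarity gives

$$0>\langle z,Mx^*\rangle=v_{ik}(x^*)-u_i(x^*). \tag{7}$$

Let $\mathcal T$ be the space of vectors supported on the essential actions whose coordinates sum to zero for each player. Let $\Pi$ be the orthogonal projection onto $\mathcal T$. If $z\in\mathcal T$ and $\Pi Mz=0$, then (7) shows that $x^*+\varepsilon z$ is an equilibrium for small $\varepsilon$, so $z=0$. Thus $\Pi M$ is invertible on $\mathcal T$.

For $w\in\mathcal T$, let $p(w)$ be the profile with $p_{ik}(w)\propto e^{w_{ik}}$ on $K_i$ and zero elsewhere. The map $p$ is a diffeomorphism onto the relative interior of the essential face. Let $p(w^*)=x^*$. Then $w\mapsto\Pi Mp(w)$ vanishes at $w^*$ and has a smooth local inverse $\Theta$ with $\Theta(0)=w^*$.

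**Step 2: an approximate trajectory.** Treat $t$ as a real variable, and let $B(t)$ multiply block $i$ by $t^{a_i}/c_i$. This operator commutes with $\Pi$. Let $\mathcal O_\gamma$ be the class of smooth functions, defined for large $t$, whose $r$-th derivative is $O(t^{-\gamma-r})$ for every $r\ge0$. Two facts are needed.

- If $f\in\mathcal O_\gamma$, then $(Bf)'\in\mathcal O_{\gamma+\kappa}$, by the product rule.
- If $f,g\in\mathcal O_\kappa$ take values in $\mathcal T$ and $f-g\in\mathcal O_\gamma$, then $\Theta(f)-\Theta(g)\in\mathcal O_\gamma$. This difference equals $\big[\int_0^1\Theta'(g+s(f-g))\,ds\big](f-g)$, and the bracket lies in $\mathcal O_0$ by the chain rule.

Set $f_0=0$ and $f_{m+1}=(B\,\Theta(f_m))'$. Then $f_1\in\mathcal O_\kappa$, and induction gives $f_{m+1}-f_m\in\mathcal O_{(m+1)\kappa}$. Choose $m\ge1/\kappa$ and put $q(t)=p(\Theta(f_m(t)))$. On the essential actions, $\ln q-\ln x^*\in\mathcal O_\kappa$ and

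$$\Pi\big[Mq-(B\ln q)'\big]=f_m-f_{m+1}=O(t^{-1-\kappa}). \tag{8}$$

**Step 3: $q^t=q(t)$ is a guide.** Fix a player and omit her index. In (6), applied to $q^t$ and $q^{t+1}$, we have

$$\theta_k=(\ln q_k)'(t)+O(t^{-2}),\qquad\|\theta\|_\infty=O(t^{-1-\kappa}).$$

For $k\in K$, define
$$r_k=v_k(q^t)-\tau_t(1+\ln q_k^t)-\beta_{t+1}\theta_k .$$
Replacing differences by derivatives gives
$$r_k=v_k(q^t)-(\beta\ln q_k)'(t)-\tau_t+O(t^{-1-\kappa}).$$
By (8), there is a number $\lambda_t$ with $r_k=\lambda_t+O(t^{-1-\kappa})$ for all $k\in K$. Also $\lambda_t\to u(x^*)$.

Now use the tangent inequality for $z\ln z$ on $K$, together with (6) and the identity $q_k^{t+1}-q_k^t=\theta_kq_k^{t+1}$. The player's contribution to $\Psi_t(x)$ is at most

$$\beta_{t+1}\|\theta\|_\infty D(q^{t+1}\|x)+\beta_{t+1}\|\theta\|_\infty^2+\sum_{k\in K}r_k(x_k-q_k^t)+\sum_{k\notin K}x_k\big(v_k(q^t)-\tau_t\ln x_k\big).$$

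The first term has the required form, and the second is $O(t^{-1-\kappa})$. Since $\sum_{k\in K}(x_k-q_k^t)=-\sum_{k\notin K}x_k$, the last two equal

$$O(t^{-1-\kappa})+\sum_{k\notin K}x_k\big(v_k(q^t)-\lambda_t-\tau_t\ln x_k\big).$$

By (7), there is $\gamma>0$ with $v_k(q^t)-\lambda_t\le-\gamma$ for $k\notin K$ and large $t$. Each summand is then at most $\max_{z>0}z(-\gamma-\tau_t\ln z)=\tau_te^{-1-\gamma/\tau_t}$, which decays faster than any power of $t$. □

*Proof of Theorem 3.1.* Lemmas 3.4 and 3.5 give $F_t=O(t^{a_1+a_2-1}\ln t)$ in case (a). Lemmas 3.4 and 3.6 give $F_t=O(1)$ in case (b). Apply (4) and the bounds on $\|q^t-x^*\|_1$. □

### 3.3 Necessity of the Edge Condition

**Proposition 3.7.** *Consider (MWU) in Matching Pennies with payoffs $\pm1$, from any non-equilibrium initial condition. Suppose that $a_1+a_2<1$, or that $a_1+a_2=1$ and $c_1c_2>36$. Then a player with $a_i\le1/2$ does not converge to her minimax strategy.*

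The proof is in Appendix A.

**Corollary 3.8.** *Fix $\mathcal G$ and the exponents. The following are equivalent.*

*(i) For all constants $c_i$ and initial scores, (MWU) converges to equilibrium in every zero-sum polymatrix game on $\mathcal G$ with a unique equilibrium.*

*(ii) $a_i+a_j>1$ on every edge.*

*Proof.* Theorem 3.1 shows that (ii) implies (i). If an edge violates (ii), one of its endpoints has exponent at most $1/2$. Put Matching Pennies on that edge and zero payoffs on the others, give every other player one action, and apply Proposition 3.7. □

## 4 EXTENSIONS

### 4.1 Bandit Feedback

A guide depends only on the game and the learning rates, so the same guides serve for EXP3.

**Theorem 4.1.** *Suppose that all players use (EXP3) and $a_{\min}>1/2$. In every two-player zero-sum game, and in every zero-sum polymatrix game with a unique equilibrium, $x^t\to x^*$ almost surely. The bounds of Theorem 3.1 hold for $\mathbb E\|x_i^t-x_i^*\|_1^2$ with the additional term $O(t^{1-a_{\min}-a_i})$.*

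In particular, a unique equilibrium and a common exponent $3/4$ give $\mathbb E\|x^t-x^*\|_1^2=O(t^{-1/2})$.

*Proof.* Use the guide of Lemma 3.5 or 3.6. Each $F_t$ takes finitely many values and so is integrable.

In (5), $\mathbb E_tg^t$ differs from $M(x^t-q^t)$ by a constant in each block. The inner product therefore has conditional mean zero. The coordinates of $g_i^t$ are bounded above by a constant, and $\mathbb E_t\sum_kx_{ik}^t(\hat v_{ik}^t)^2\le Cn_i$. So (3) gives $\mathbb E_t\Lambda_{it}(g_i^t)\le C\eta_{it}$. For large $t$, it follows that

$$\mathbb E_tF_{t+1}\le(1+2\delta_t)\big(F_t+e_t+Ct^{-a_{\min}}\big). \tag{9}$$

Thus $\mathbb EF_T=O\big(T^{1-a_{\min}}+\sum_{t<T}e_t\big)$, and (4) gives the rates. This bound also shows that $Z_t=t^{-a_{\min}}F_t$ satisfies $\mathbb EZ_t\to0$.

The Robbins–Siegmund theorem [25] says that a nonnegative adapted sequence converges almost surely if $\mathbb E_tZ_{t+1}\le(1+\alpha_t)Z_t+\alpha_t'$ with $\alpha_t,\alpha_t'\ge0$ summable. It applies by (9), because $\sum_tt^{-a_{\min}}(e_t+t^{-a_{\min}})<\infty$ for both guides. The limit is zero by Fatou's lemma, and (4) completes the proof. □

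**Proposition 4.2.** *If both players use (EXP3) in Matching Pennies and $a_{\min}\le1/2$, then play converges to equilibrium with probability zero, for all constants and initial scores.*

The proof is in Appendix B. Embedding this game as in Corollary 3.8 shows that $a_{\min}>1/2$ is the exact criterion on every graph.

### 4.2 Arbitrary Opponents

Consider a two-player game, and write $x^t$ and $y^t$ for the two strategies. Player 2 may choose $y^t$ in any way from the past and from private randomness. His regret is

$$R_T=\max_y\sum_{t\le T}\big(u_1(x^t,y^t)-u_1(x^t,y)\big).$$

Regret computed from sampled actions differs from $R_T$ by $O(\sqrt{T\ln T})$ almost surely, by Azuma's inequality. Either notion may be used below.

**Theorem 4.3.** *In any two-player zero-sum game, let player 1 use (MWU) or (EXP3) with exponent $a\in(1/2,1)$. Almost surely on the event $\limsup_TR_T/T^a\le0$, her strategy converges to her maximum-entropy minimax strategy.*

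*Proof.* Omit the index of player 1, so that $x^*$ is her maximum-entropy minimax strategy. Let $\nu$ be the value, and put

$$F_t=\beta_tD(x^*\|x^t),\qquad U_T=\sum_{t\le T}\big(u(x^t,y^t)-\nu\big).$$

Comparing player 2 with one of his minimax strategies shows that $U_T\le R_T$.

Let $Y_t=\langle\hat v^t,x^t-x^*\rangle+\Lambda_t(\hat v^t)$ and $N_T=\sum_{t\le T}(Y_t-\mathbb E_tY_t)$. Since $u(x^*,y^t)\ge\nu$, Lemma 3.2 gives $\mathbb E_tY_t\le u(x^t,y^t)-\nu+C\eta_t$. Summing (1) and using (2), we obtain

$$0\le F_{T+1}\le U_T+N_T+CT^{1-a}+\sum_{t\le T}\tau_t\big(h(x^*)-h(x^{t+1})\big). \tag{10}$$

**The noise is $o(T^a)$.** Under (MWU), $N_T=0$. Under (EXP3) the increments of $N$ are not uniformly bounded, so we localize. It suffices to work, for each integer $r\ge1$, on the event $\Omega_r$ that $U_T\le rT^a$ for all $T$.

Whenever $U_T\le rT^a$, (10) gives

$$0\le F_{T+1}\le N_T+C_rT^a. \tag{11}$$

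The number $U_T$ is known before the draws of round $T$. We may therefore stop $N$ just before the first $T$ with $U_T>rT^a$. The stopped martingale has mean zero and is at least $-C_rT^a$ at time $T$. By Fatou's lemma, $\liminf N_T/T^a<\infty$ almost surely on $\Omega_r$.

For each integer $p$, let $N^{(p)}$ keep only the increments from rounds with $D(x^*\|x^t)\le p$. In these rounds the ratios $x_k^*/x_k^t$ are bounded. The quantities $\langle\hat v^t,x^t\rangle$ and, by (3), $\Lambda_t(\hat v^t)$ are always bounded. So $N^{(p)}$ is a martingale with bounded increments. Since $a>1/2$, Azuma's inequality and the Borel–Cantelli lemma give $N_T^{(p)}=o(T^a)$ almost surely, for all $p$.

Fix an outcome in $\Omega_r$ with these properties, and a positive $m>\liminf N_T/T^a$. By (11), choose $p$ so that $N_T\le(m+2)T^a$ implies $D(x^*\|x^{T+1})\le p$. Then choose $T_0$ with $N_{T_0}\le mT_0^a$ and $|N_T^{(p)}|\le T^a$ for all $T\ge T_0$. By induction on $T$, every increment after $T_0$ is kept, and

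$$N_T=N_{T_0}+N_T^{(p)}-N_{T_0}^{(p)}\le(m+2)T^a .$$

The equality shows that $N_T=o(T^a)$.

**The entropy term is at most $o(T^a)$.** Now (10) gives $U_T\ge-O(T^a)$. For every $y$,

$$\sum_{t\le T}\big(u(x^t,y)-\nu\big)\ge U_T-R_T\ge-O(T^a).$$

Hence the averages $\bar x^T=T^{-1}\sum_{t\le T}x^{t+1}$ approach the convex set $\mathcal X_1^*$.

Let $\tilde x^T=\sum_{t\le T}\tau_tx^{t+1}\big/\sum_{t\le T}\tau_t$. Summation by parts writes it as a convex combination of the $\bar x^t$, with weights proportional to $t(\tau_t-\tau_{t+1})$ for $t<T$ and to $T\tau_T$ for $t=T$. The weight of each fixed $t$ tends to zero, so $\tilde x^T$ also approaches $\mathcal X_1^*$. Thus $\liminf h(\tilde x^T)\ge h(x^*)$. By convexity of $h$, the last sum in (10) is at most $o(T^a)$.

Since $U_T\le R_T$, (10) now gives $F_{T+1}=o(T^a)$. Therefore $D(x^*\|x^t)\to0$. □

The condition $o(T^a)$ cannot be weakened to $O(T^a)$. Take (MWU) in Matching Pennies with zero initial score. Let the opponent play uniformly, except that from each large time $2^m$ he plays one action for $\lfloor2^{am}\rfloor$ rounds and then the other for equally many. Outside these stretches player 1 is uniform, so $R_T=O(T^a)$. At the middle of each stretch she is bounded away from uniform.

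### 4.3 The Two-Player Classification

A very fast learner has a poor worst-case regret bound, but he does well against a slow one.

**Lemma 4.4.** *If both players use (MWU), then $R_T=O(T^{a_2}+T^{1-a_1})$. This also holds for $a_2=0$.*

*Proof.* Write $v^t$ for the payoff vector of player 2. Summing (1) gives $\sum_{t\le T}\langle v^t,y-y^{t+1}\rangle\le CT^{a_2}$, uniformly in $y$. Summation by parts gives

$$\sum_{t\le T}\langle v^t,y^{t+1}-y^t\rangle\le C+C\sum_{t\le T}\|x^{t+1}-x^t\|_1 .$$

Since $S_1^t=O(t)$, the vector $\eta_{1t}S_1^t$ changes by $O(t^{-a_1})$ in one round. So does $x^t$, and the last sum is $O(T^{1-a_1})$. □

In particular, a player with $a_1>1/2$ converges against the constant-step MWU of [2].

**Theorem 4.5.** *Fix $a_1,a_2\in(0,1)$. Under (MWU), player $i$ converges to a minimax strategy in every two-player zero-sum game, for all constants and initial scores, if and only if $a_i>1/2$ or $a_1+a_2>1$. In that case her limit is $x_i^*$.*

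*Proof.* Take $i=1$. If $a_1+a_2>1$, use Theorem 3.1(a). If $a_1+a_2\le1$ and $a_1>1/2$, then $a_2<a_1$ and $1-a_1<a_1$, so Lemma 4.4 and Theorem 4.3 apply. Proposition 3.7 covers the remaining case. □

## 5 CONCLUSIONS

In the games studied here, reaching equilibrium requires neither a special algorithm nor a common learning rate. Cumulative exponential weights suffices when the product of the rates on each edge is summable. With bandit feedback, the square of each rate must be summable. The repulsion found in [2] therefore does not extend to all decreasing rates once they multiply the whole payoff sum.

Two questions remain open here. Our network theorems assume a unique equilibrium, and we do not know whether this assumption can be removed. On the line $a_i+a_j=1$ we prove failure for large constants, but we do not classify the small ones.

## A PROOF OF PROPOSITION 3.7

Let $P_t=(S_{11}^t-S_{12}^t)/2$ and $Q_t=(S_{21}^t-S_{22}^t)/2$. We omit the time index when it is $t$, and write $\Delta$ for the change from $t$ to $t+1$. The differences between each player's two probabilities are $\xi=\tanh(\eta_1P)$ and $\zeta=\tanh(\eta_2Q)$. Player 1 earns $\xi\zeta$, and under (MWU) we have $\Delta P=\zeta$ and $\Delta Q=-\xi$.

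With $\ell(z)=\ln\cosh z$, put

$$H^{(1)}=\beta_1\ell(P/\beta_1),\qquad H^{(2)}=\beta_2\ell(Q/\beta_2),\qquad H=H^{(1)}+H^{(2)} .$$

The elementary bounds $\ell(z)\le z\tanh z\le2\ell(z)$ and $|z|/(1+|z|)\le|\tanh z|\le|z|$ give

$$H^{(1)}\le P\xi,\qquad H^{(2)}\le Q\zeta,\qquad|\xi\zeta|\le(\eta_1+\eta_2)H, \tag{12}$$

$$\zeta^2\ge\frac{Q\zeta}{\beta_2+|Q|},\qquad|PQ|\le\big(\beta_1+\beta_2+|P|+|Q|\big)H . \tag{13}$$

They also show that $\ell(z)/z$ increases and $\ell(z)/z^2$ decreases for $z>0$. Hence replacing $\beta_{it}$ by $\beta_{i,t+1}$ multiplies $H^{(i)}$ by a factor in $[t/(t+1),1]$.

Since $\ell''\ge2/3$ on $[-1/2,1/2]$, Taylor's theorem gives

$$(t+1)H_{t+1}\ge t\Big(H_t+\xi\,\Delta P+\zeta\,\Delta Q+\tfrac13\eta_1(\Delta P)^2\Big) \tag{14}$$

whenever $|\eta_{1t}P_t|$ and $|\eta_{1t}P_{t+1}|$ are at most $1/2$. Without its last term, (14) always holds, by convexity. Under (MWU) the linear terms cancel, so $H_t>0$ for all $t$.

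By symmetry take $i=1$, and suppose that $\xi_t\to0$. Then $\max_{s\le t}|P_s|=o(\beta_{1t})$.

We first bound $Q$. Let $t$ be large and $|Q_t|>\beta_{2t}$, and put $m=\lfloor|Q_t|-\beta_{2t}\rfloor$. Since $|\Delta Q|\le1$, we have $m<t$. In each of the preceding $m$ rounds, $Q_s$ has the sign of $Q_t$ and $|Q_s|\ge\beta_{2s}$. During those rounds $P$ moves by at least $m\tanh1$, so $m=o(\beta_{1t})$. Therefore

$$|Q|\le\beta_2+o(\beta_1).$$

Because $a_1\le1/2$, we have $\beta_1^2=O(t)$. The hypothesis on the rates now gives, for large $t$,

$$\beta_1(\beta_2+|Q|)\le2\beta_1\beta_2+o(t)\le t/18 .$$

By (13) and (14), $(t+1)H_{t+1}\ge tH_t+6Q\zeta$.

Put $J_t=tH_t-3P_tQ_t$. Since $P$ and $Q$ are $o(t)$, (13) gives $J_t=(1+o(1))tH_t>0$. Using $\Delta(PQ)=Q\zeta-P\xi-\xi\zeta$ and (12), we find for large $t$ that

$$\Delta J\ge3(P\xi+Q\zeta+\xi\zeta)\ge(3-o(1))H_t\ge2J_t/t .$$

Thus $J_t\ge ct^2$ for some $c>0$. But $H_t\le|P_t|+|Q_t|=o(t)$, so $J_t=o(t^2)$, a contradiction. □

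## B PROOF OF PROPOSITION 4.2

Keep the notation of Appendix A, and assume $a_1\le1/2$. Then

$$\beta_1\le t\eta_1/c_1^2 . \tag{15}$$

Under (EXP3), $\mathbb E_t\Delta P=\zeta$ and $\mathbb E_t\Delta Q=-\xi$. Against either action of the opponent, one action of player 1 has loss $b_1+1\ge2$. It follows that $\mathbb E_t(\Delta P)^2\ge1$.

Fix a small $\delta\in(0,1/4]$ and then a large $T$. Let $\sigma$ be the first $t\ge T$ with $\max\{|\eta_1P|,|\eta_2Q|\}>\delta$. It suffices to show that $\sigma<\infty$ almost surely for every large $T$. Condition on a history with $\sigma>T$. Below, $C$ does not depend on $\delta$ or $T$, and the $o(\cdot)$ terms are uniform for $T\le t\le\sigma$.

For $T\le t<\sigma$, all probabilities are bounded away from zero, so $|\Delta P|,|\Delta Q|\le C$. Define

$$W_t=tH_t+3P_tQ_t+t^2\eta_{1t}/20 .$$

By (13), up to time $\sigma$ we have $W_t=(1+o(1))tH_t+t^2\eta_{1t}/20$. In particular, $t^2\eta_{1t}/20\le W_t=o(t^2)$.

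Before $\sigma$, (12) gives $H^{(1)}\le P\xi\le\delta^2\beta_1$, and hence $Q\zeta-P\xi\ge H-2\delta^2\beta_1$. Moreover,
$$\mathbb E_t\Delta(PQ)\ge Q\zeta-P\xi-C .$$
The term $t^2\eta_{1t}$ is increasing. So (14) and (15) give, for small $\delta$ and large $T$,

$$\mathbb E_t\Delta W\ge\frac{t\eta_1}3+3H-6\delta^2\beta_1-C\ge3H+\frac{t\eta_1}4\ge\frac{5W}{2t}+\frac{t\eta_1}8 .$$

Next, $|\Delta H|\le C\delta+o(1)$, and so $|\Delta W|\le(C\delta+o(1))t$. This implies $\Delta W/W=o(1)$. By (15), for small $\delta$ it also implies

$$(\Delta W)^2/W\le20\,(C\delta+o(1))^2\beta_1\le t\eta_1/8 .$$

Using $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, we obtain $\mathbb E_t\Delta\ln W\ge5/(2t)$ before $\sigma$. Hence

$$\ln W_t-\frac52\sum_{s<t}\frac1s ,$$

stopped at $\sigma$, is a submartingale. It is bounded above because $W_t=o(t^2)$, so it has a finite limit almost surely. On the event $\sigma=\infty$ it tends to $-\infty$. That event therefore has probability zero. □
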